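# Listing the neighbors in implicitly discrete black-box optimization without dense sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an unknown closed discrete set, typically infinite, onto which any trial point of $\mathbb R^n$ can be projected orthogonally, with the result observed exactly. We give a randomized polling procedure that lists all points of the set within a prescribed distance of a given one, with a prescribed error probability. It needs no other information about the set and decides by itself when to stop.

Its cost is governed by the theta-series bound $\Theta$ on the number of points in the ball, which is finite for every uniformly discrete set. The number of projections is $\Theta$ times a polylogarithm of $\Theta$, of the ratio of radius to local separation, and of the inverse error probability. The dimension does not otherwise appear. In the worst case this is optimal up to logarithmic factors, even for balls with at most two points. For uniformly discrete sets and bounded level sets, we obtain a direct search method that stops, with high probability, at a local minimizer in the full sense of Vicente.

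**Keywords:** Derivative-free optimization, discrete optimization, direct search, projection, stopping criteria, theta series, branching random walks.

**AMS Subject Classification (2020):** 90C56, 90C10, 68Q25, 68W20, 60J80.

## 1. The neighborhood listing problem

A simulator that rounds its input confines the optimizer to a discrete set it has never seen. Vicente [15] modeled this situation as the minimization of $f$ over $\Omega\cap\mathcal L$, where $\Omega$ is a feasible region and $\mathcal L\subset\mathbb R^n$ is unknown. We make the following assumptions.

(A1) The set $\mathcal L$ is closed and discrete, so its bounded subsets are finite.

(A2) For any $y\in\mathbb R^n$ we can obtain a point $P(y)\in\mathcal L$ nearest to $y$ in the Euclidean norm.

Cost is measured by the number of calls to $P$, and arithmetic is exact. In [15] the distance to $\mathcal L$ is also bounded, which makes $\mathcal L$ infinite. This is the case of interest here, although we do not need the assumption.

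The definition of a local minimizer $x_*$ in [15] involves radii $\sigma_{in}<\sigma_{out}$. Feasible points within distance $\sigma_{in}$ must project to $x_*$, which holds for small $\sigma_{in}$. In addition, $x_*$ must be no worse than the points of two sets:

- $R_{out}$, the feasible projections of the sphere of radius $\sigma_{out}$ around $x_*$;
- $R_{between}$, the remaining feasible points of $\mathcal L$ between the two spheres.

The method of [15] deals with $R_{out}$ asymptotically. Reaching $R_{between}$ and finding a stopping criterion are the first two open issues of that paper, whose author doubts that the former is possible without dense layers of trial points.

Both issues reduce to the following problem, where $B(x,\rho)$ denotes the closed ball:

$$\text{given } x\in\mathcal L \text{ and } \rho>0,\ \text{ output } \mathcal L\cap B(x,\rho)\ \text{ and stop.}\tag{1}$$

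We show that the cost of (1) is controlled by

$$\Theta=\inf_{\tau>0}\theta(\tau),\qquad \theta(\tau)=\sum_{q\in\mathcal L}\exp\left(\frac\tau2\Big(1-\frac{\|q-x\|^2}{\rho^2}\Big)\right).\tag{2}$$

Each point of the ball contributes at least one to the sum, so $\Theta\ge|\mathcal L\cap B(x,\rho)|$. This is the classical theta-series bound used to count lattice points [12]. Let $r>0$ be the largest number not exceeding $\rho$ such that every point of $\mathcal L\cap B(x,2\rho)$ is at distance at least $r$ from all other points of $\mathcal L$.

When $\Theta<\infty$, Theorem 3.1 solves (1) with probability at least $1-\delta$ using

$$O\Big(\Theta\,\ln^9\frac{e\,\Theta\rho}{r\delta}\Big)$$

projections, with an absolute constant and without knowledge of $\Theta$ or $r$.

For example, let $\mathcal L$ be any noncontracting distortion of a grid of step $\gamma$, and let $\rho=\gamma\sqrt k$ with $k$ a fixed positive integer. The cost is then at most $n^k$ up to logarithms, which is the order of the number of grid points in such a ball.

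The trial points lie far outside the ball when $n$ is large. This is unavoidable: a method that stays within distance $O(\rho)$ of $x$ needs exponentially many projections (Theorem 4.2). The doubt expressed in [15] is therefore justified for such methods.

## 2. A branching poll

In Sections 2 and 3 we translate and scale so that $x=0$ and $\rho=1$, except in the statements of the main results. We write $B=B(0,1)$. For $\tau>0$, $t\ge0$ and $q,Y\in\mathbb R^n$, let

$$\phi_q(t,Y)=\exp\big(\langle q,Y\rangle-t\|q\|^2/2\big),\qquad \psi(t,Y)=\max_{q\in\mathcal L}\ e^{\tau(1-\|q\|^2)/2}\,\phi_q(t,Y).$$

For $t>0$, the function $\phi_q(t,\cdot)$ is the density of $N(tq,tI)$ with respect to $N(0,tI)$. With $y=Y/(t+\tau)$ we have

$$\langle q,Y\rangle-\frac{t+\tau}2\|q\|^2=\frac{t+\tau}2\big(\|y\|^2-\|y-q\|^2\big).$$

Hence the maximum defining $\psi$ is attained at $q=P(Y/(t+\tau))$, and **one projection evaluates $\psi$**. Moreover,

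$$\psi\ge\phi_p\quad\forall p\in\mathcal L\cap B,\qquad\quad \mathbb E\,\psi(t,W_t)\le\theta(\tau),\tag{3}$$

where $W$ is a standard Brownian motion in $\mathbb R^n$. The second inequality follows by bounding the maximum by the sum.

The procedure below maintains particles whose expected density, relative to Brownian motion, is proportional to $\psi$. The first inequality in (3) will show that the particles follow every point of the ball. The second will show that there are few particles.

**Algorithm 2.1 (One run).**

**Step 0 (initialization):** Take integers $\ell\ge3$, $1\le\tau\le2\ell$ and $H\ge2\ell$. Set

$$K=192\ell,\qquad J=KH,\qquad \nu=320JH^2,$$

$$t_0=0,\qquad t_j=4^{j/K-1}\ \ (1\le j\le J),\qquad \Delta_j=t_{j+1}-t_j,\qquad \alpha=64\sqrt{\ell/t_J}.$$

Create a Poisson number, of mean $\nu\psi(0,0)=\nu e^{\tau/2}$, of particles of stage $0$, each with state $(Y,q)=(0,0)$. *Abort the run if at any moment the total number of particles created exceeds $2^\ell$.*

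**Step 1 (polling and branching):** For $j=0,\dots,J-1$, and for each particle $(Y,q)$ of stage $j$:

- Let $b=q/\max(1,\|q\|)$, draw $d\sim N(0,I)$, and set $Y'=Y+\Delta_jb+\sqrt{\Delta_j}\,d$.
- Compute $q'=P(Y'/(t_{j+1}+\tau))$ and
$$\omega=\frac{\psi(t_{j+1},Y')}{\psi(t_j,Y)\,\phi_b(\Delta_j,Y'-Y)}.$$
- Create a Poisson number, of mean $\omega$, of particles of stage $j+1$ with state $(Y',q')$.

**Step 2 (isolation test):** For each particle $(Y,q)$ of stage $J$ with $\|q\|\le2$, draw $d\sim N(0,I)$. Abort unless $P(q+\alpha d)=P(q-\alpha d)=q$.

All draws are independent. A run that does not abort is called *complete*. Every run uses at most $2^{\ell+1}$ projections. The next algorithm searches for suitable parameters.

**Algorithm 2.2 (Listing).** Given $\delta\in(0,1)$, do the following for $\ell=3,4,\dots$, with $S=10\ell+2\lceil\log_2(1/\delta)\rceil$.

- For each $\tau\in\{1,\dots,2\ell\}$ and each $H\in\{2\ell,4\ell,8\ell,\dots,2^\ell\ell\}$, perform a batch of $2S$ independent runs with parameters $(\ell,\tau,H)$.
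- As soon as a batch has at least $S$ complete runs, accept it and stop. Output all points of $\mathcal L\cap B$ seen so far.

Using this as a poll step gives a direct search method.

**Algorithm 2.3 (Direct search).** Given $x_0\in\Omega\cap\mathcal L$, $\rho>0$ and $\delta\in(0,1)$, do the following for $k=0,1,\dots$

- Apply Algorithm 2.2 to $B(x_k,\rho)$ with error parameter $\delta/(k+2)^2$.
- If a listed feasible point has a smaller value of $f$ than $x_k$, take it as $x_{k+1}$. Otherwise stop.

## 3. Analysis of the branching poll

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every $n$, every $\mathcal L\subset\mathbb R^n$ satisfying A1–A2, and all $x\in\mathcal L$, $\rho>0$ and $\delta\in(0,1)$.*

*(a) The probability that Algorithm 2.2 stops with an output other than $\mathcal L\cap B(x,\rho)$ is at most $\delta/2$.*

*(b) If $\Theta<\infty$, the algorithm stops almost surely. With probability at least $1-\delta$ it outputs $\mathcal L\cap B(x,\rho)$ after at most $C\Theta\lambda^9$ projections, where $\lambda=\ln\big(e\Theta\rho/(r\delta)\big)$.*

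The delicate part is (a). It requires that a run with unsuitable parameters be unlikely to complete while overlooking a point.

Fix the parameters of a run. We study the *free process*, obtained by carrying out Steps 0 and 1 without the limit on the number of particles. It has finitely many particles almost surely, and it agrees with the run whenever the limit is not exceeded.

The *path* of a particle of stage $j$ is the sequence $(Y_0,\dots,Y_j)$ of the $Y$-states of its ancestors and itself. For $p\in\mathbb R^n$, let $\mathbb P_p$ and $\mathbb E_p$ refer to the single random path $Y_j=t_jp+W_{t_j}$.

**Lemma 3.2.** *For every measurable $F\ge0$, the free process satisfies*

$$\mathbb E\sum_{\text{particles of stage }j}F(Y_0,\dots,Y_j)=\nu\,\mathbb E_0\big[\psi(t_j,Y_j)\,F(Y_0,\dots,Y_j)\big].$$

**Proof:** The case $j=0$ is Step 0. The increment made by a particle of stage $j$ has density $\phi_b(\Delta_j,\cdot)$ with respect to $N(0,\Delta_jI)$. This density cancels the same factor in $\omega$. The conditional expectation of the sum of $F$ over the children of the particle is therefore

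$$\frac{1}{\psi(t_j,Y_j)}\ \mathbb E_{V\sim N(0,\Delta_jI)}\big[\psi(t_{j+1},Y_j+V)\,F(Y_0,\dots,Y_j,Y_j+V)\big].$$

Applying the identity for stage $j$ to this function gives the identity for stage $j+1$. ■

Now fix a target $p\in\mathcal L\cap B$. Along a path, put $q_j=P(Y_j/(t_j+\tau))$. We call a stage $j\in\{1,\dots,J\}$

- *crowded* if $\psi(t_j,Y_j)>2^\ell\phi_p(t_j,Y_j)$;
- *astray* if $t_j\ge8\tau$ and $t_j\|q_j-p\|^2>64\ell$.

The path *halts* at the first stage that is crowded, astray or equal to $J$. It *succeeds* if that stage is not astray. These notions are used only in the analysis. Crowded paths count as successes because they will force the run to abort.

**Lemma 3.3.** *Under $\mathbb P_p$, the path succeeds with probability $\mu\ge1/H$.*

**Proof:** Define

$$D(t,w)=\ln\frac{\psi(t,tp+w)}{\phi_p(t,tp+w)}=\max_{q\in\mathcal L}\Big[\frac\tau2(1-\|q\|^2)+\langle q-p,w\rangle-\frac t2\|q-p\|^2\Big].$$

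By (3), $D\ge0$. Let $q$ attain the maximum at $(t,w)$, and put $z=q-p$ and $c=\tau(1-\|q\|^2)/2$. Since $\|q\|^2\le2+2\|z\|^2$, we have $c\ge-\tau/2-\tau\|z\|^2$. Using the same $q$ at $(t/4,w/2)$ gives, for $t\ge8\tau$,

$$\begin{aligned}D(t/4,w/2)&\ge c+\frac12\langle z,w\rangle-\frac t8\|z\|^2\\&=\frac12D(t,w)+\frac c2+\frac t8\|z\|^2\ \ge\ \frac t{16}\|z\|^2-\frac\tau4.\end{aligned}\tag{4}$$

Suppose stage $j$ is astray. Then $t_j\ge8$, so $j>K$ and $t_j/4=t_{j-K}$. By (4),

$$D(t_{j-K},W_{t_j}/2)>4\ell-\ell/2>\ell\ln2.$$

Thus stage $j-K$ is crowded for the path built from $\widetilde W_t=W_{4t}/2$, which is again a standard Brownian motion.

Let $\beta$ and $\zeta$ be the first astray stage and the first crowded stage, each taken to be $\infty$ if there is none. We have shown that

$$\mathbb P_p(\beta\le iK)\le\mathbb P_p\big(\zeta\le(i-1)K\big),\qquad 1\le i\le H.$$

Put $a_i=\mathbb P_p(\zeta\le iK)$, so that $a_0=0$. The path succeeds if $\zeta\le iK<\beta$. Hence $\mu\ge a_i-a_{i-1}$ for $1\le i\le H-1$. It also succeeds if $\beta>J$, so $\mu\ge1-a_{H-1}$. Adding these $H$ inequalities gives $H\mu\ge1$. ■

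**Lemma 3.4.** *For all parameters allowed in Step 0 and every $p\in\mathcal L\cap B$, the probability that the run is complete and none of its projections returns $p$ is at most $1/8$.*

**Proof:** Call a particle of the free process *active* if its path has not halted, and *terminal* if its path halts exactly at the particle's own stage. A child of an active particle is active or terminal.

*The drift of an active particle.* We claim that every active particle of stage $j$ satisfies

$$\Delta_j\|b-p\|^2\le1.\tag{5}$$

For $j=0$ we have $b=0$ and $\Delta_0\le1$. For $j\ge1$, convexity gives

$$\Delta_j=(4^{1/K}-1)\,t_j\le\frac{3t_j}K=\frac{t_j}{64\ell}.$$

If $t_j<8\tau\le16\ell$, then (5) follows from $\|b-p\|\le2$. Otherwise $t_j\|q-p\|^2\le64\ell$, because the stage is not astray. Since $b$ is the projection of $q$ onto the convex set $B\ni p$, we have $\|b-p\|\le\|q-p\|$, and (5) follows again.

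*Masses.* Give a particle $(Y,q)$ of stage $j$ the mass

$$m=\frac{\phi_p(t_j,Y)}{\nu\,\psi(t_j,Y)}.$$

By (3), $m\le1/\nu$. By Lemma 3.2, the expected total mass of each stage is $1$.

Let $m'$ be the mass corresponding to the state $Y'$ that the particle proposes. Since $\phi_p(t_{j+1},Y')=\phi_p(t_j,Y)\,\phi_p(\Delta_j,Y'-Y)$, we have

$$\omega m'=m\kappa,\qquad \kappa=\frac{\phi_p(\Delta_j,Y'-Y)}{\phi_b(\Delta_j,Y'-Y)}.\tag{6}$$

Here $\kappa$ is the density of $N(\Delta_jp,\Delta_jI)$ with respect to the actual law $N(\Delta_jb,\Delta_jI)$ of the increment. Conditionally on the past, $\mathbb E\kappa=1$ and $\mathbb E\kappa^2=\exp(\Delta_j\|b-p\|^2)$. By (5), the latter is at most $e$ for an active particle.

*A martingale.* For each particle, let $h\in[0,1]$ be the probability of success when its path is continued with the increments of $\mathbb P_p$. For a terminal particle, $h$ is the indicator of success. Let $Z_j$ be the sum of $mh$ over the active particles of stage $j$ and the terminal particles of stages at most $j$.

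The initial particles have mass $m_0=e^{-\tau/2}/\nu$ and $h=\mu$. Their number is Poisson with mean $1/m_0$. Hence $\mathbb EZ_0=\mu$ and $\operatorname{Var}Z_0=m_0\mu^2\le1/\nu$.

In passing from $Z_j$ to $Z_{j+1}$, the term $mh$ of each active particle is replaced by $X=\xi m'h'$. Here $h'$ refers to the extended path, and $\xi$ is Poisson with mean $\omega$. Conditionally on the process up to stage $j$, these replacements are independent. By (6), they satisfy

$$\mathbb EX=m\,\mathbb E[\kappa h']=mh,$$

$$\mathbb EX^2\le\mathbb E\big[(\omega^2+\omega)m'^2\big]\le m^2\,\mathbb E\kappa^2+\frac m\nu\,\mathbb E\kappa\le\frac{4m}\nu.$$

Therefore $(Z_j)$ is a martingale with $\mathbb E(Z_{j+1}-Z_j)^2\le4/\nu$, and $\operatorname{Var}Z_J\le5J/\nu$. Lemma 3.3 and Chebyshev's inequality give

$$\mathbb P\Big(Z_J\le\frac1{2H}\Big)\le\frac{20JH^2}\nu=\frac1{16}.\tag{7}$$

*Conclusion.* Suppose that $Z_J>1/(2H)$ and that the free process has at most $2^\ell$ particles. The quantity $Z_J$ is the total mass of the successful terminal particles. Each of those at a crowded stage has mass below $2^{-\ell}/\nu$, so together they contribute at most $1/\nu<1/(2H)$.

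Some successful terminal particle is therefore not crowded. It must be of stage $J$, and it is not astray. Since $t_J=4^{H-1}\ge64\ell\ge8\tau$, its point $q$ satisfies

$$\|q-p\|\le8\sqrt{\ell/t_J}=\alpha/8\le1.$$

Choose the first such particle. If $q=p$, then $p$ has been returned by a projection. Otherwise $\|q\|\le2$, so completion requires this particle to pass its test in Step 2. Passing implies

$$\alpha\,|\langle p-q,d\rangle|\le\|p-q\|^2/2.$$

This forces a standard normal variable, independent of the free process, to lie in $[-1/16,1/16]$. That event has probability below $1/16$. Together with (7), this proves the lemma. ■

**Lemma 3.5.** *If $2^\ell\ge16(J+1)\nu\,\theta(\tau)$ and $2^H\ge2048\ell/r$, then the run aborts with probability at most $1/8$.*

**Proof:** By Lemma 3.2 and (3), the expected number of particles in the free process is at most $(J+1)\nu\theta(\tau)$. By Markov's inequality, the limit is exceeded with probability at most $1/16$.

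If it is not exceeded, at most $2^\ell$ tests are made. We have $\alpha=128\sqrt\ell\,2^{-H}\le r/(16\sqrt\ell)$ and $r\le1$. Hence

$$\frac1{16\alpha^2}\ge\frac{r^2}{16\alpha^2}\ge16\ell\ge\tau.$$

A test at $q$ can fail only if $\alpha|\langle s-q,d\rangle|\ge\|s-q\|^2/2$ for some $s\in\mathcal L\setminus\{q\}$. Since $\|q\|\le2$, every such $s$ satisfies $\|s-q\|\ge r$ and $\|s-q\|^2\ge\|s\|^2/2-4$. The test therefore fails with probability at most

$$2\sum_{s\ne q}e^{-\|s-q\|^2/(8\alpha^2)}\le2e^{-16\ell}\sum_{s\neq q}e^{-\tau\|s-q\|^2}\le2e^{-16\ell+4\tau}\theta(\tau)\le2^{\ell+1}e^{-8\ell}.$$

Summing over the tests gives at most $2^{2\ell+1}e^{-8\ell}<1/16$. ■

**Proof of Theorem 3.1:** (a) Consider a batch at level $\ell$, and let $p\in\mathcal L\cap B$. If the batch is accepted without returning $p$, then at least $S$ of its runs are complete and miss $p$. By Lemma 3.4, this has probability at most

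$$\binom{2S}S8^{-S}\le2^{-S}.$$

The batch makes at most $2^{\ell+2}S$ projections. Fix a subset of $\mathcal L\cap B$ with $\min(|\mathcal L\cap B|,\,2^{\ell+2}S+1)$ elements. If the batch misses a point of $\mathcal L\cap B$, then it misses a point of this subset. The probability that it is accepted and misses a point is thus at most

$$2^{\ell+3}S\,2^{-S}\le2^{\ell+3-S/2}\le2^{3-4\ell}\delta.$$

There are $2\ell^2\le2^{\ell+2}$ batches at level $\ell$, and $\sum_{\ell\ge3}2^{5-3\ell}\delta<\delta/2$. Every output point belongs to $\mathcal L\cap B$, so (a) follows.

(b) From (2), $\theta(\lceil\tau\rceil)\le e^{1/2}\theta(\tau)$. Since $e^{1/2}<2$, some positive integer $\tau_*$ satisfies $\theta(\tau_*)\le2\Theta$. The term $q=0$ of the sum shows that $\tau_*\le2\ln(2\Theta)$.

For each $\ell$, let $H_\ell$ be the smallest number of the form $2^i\ell$, with $i\ge1$, such that $2^{H_\ell}\ge2048\ell/r$. Then $H_\ell=O(\ell+\lambda)$. For the parameters $(\ell,\tau_*,H_\ell)$ we have $(J+1)\nu=O(\ell^2H_\ell^4)$. The hypotheses of Lemma 3.5 therefore hold whenever

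$$2^\ell\ge C_1\Theta(\ell+\lambda)^6,\tag{8}$$

where $C_1$ is a sufficiently large absolute constant. Inequality (8) also implies $\tau_*\le2\ell$ and $H_\ell\le2^\ell$, so Algorithm 2.2 does try these parameters.

For a sufficiently large absolute constant $C_2$, inequality (8) holds for all

$$\ell\ge\ell_*:=\lfloor\log_2(C_2\Theta\lambda^6)\rfloor,$$

and $\ell_*=O(\lambda)$. At each such level, the batch with these parameters is rejected with probability at most $\binom{2S}S8^{-S}\le2^{-S}\le\delta/2$. The algorithm thus stops almost surely, and it stops by level $\ell_*$ with probability at least $1-\delta/2$.

The number of projections up to that level is at most

$$\sum_{\ell\le\ell_*}2\ell^2\cdot2^{\ell+2}S=O(2^{\ell_*}\lambda^3)=O(\Theta\lambda^9).$$

Combining this with (a) proves (b). ■

**Corollary 3.6.** *Assume A1–A2. Suppose that $\{q\in\Omega\cap\mathcal L:f(q)\le f(x_0)\}$ is bounded and that $\Theta$ is finite at each of its points. Then Algorithm 2.3 stops almost surely. With probability at least $1-\delta$, every iteration meets the bound of Theorem 3.1(b) for its own center and error parameter, and the final point $x_*$ satisfies*

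$$f(x_*)\le f(q)\qquad\forall q\in\Omega\cap\mathcal L\cap B(x_*,\rho).$$

*In that case $x_*$ is a local minimizer in the sense of [15], with $\sigma_{out}=\rho/2$.*

**Proof:** The iterates are distinct points of a finite set, and each listing stops almost surely. The error parameters sum to less than $\delta$, which gives the probability statement.

If $\|y-x_*\|=\rho/2$, then $\|P(y)-y\|\le\rho/2$ because $x_*\in\mathcal L$. Hence $B(x_*,\rho)$ contains $R_{out}$ as well as $R_{between}$. ■

## 4. Illustrations and a lower bound

We first relate $\Theta$ to the growth of $\mathcal L$. Let

$$N(s)=|\mathcal L\cap B(x,s)|,\qquad \Gamma=\sup_{s\ge\rho}N(s)^{\rho^2/s^2}.$$

**Proposition 4.1.** *(a) We have*

$$\Gamma\le\Theta\le e\Gamma\big(N(\rho)+1+\ln\Gamma\big)\le6\Gamma^2.$$

*In particular, $\Theta<\infty$ if $\mathcal L$ is uniformly discrete, that is, if its pairwise distances are bounded away from zero.*

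*(b) Suppose $\mathcal L=\Phi(G)$, where $G\subset\mathbb Z^n$ and $\|\Phi(z)-\Phi(z')\|\ge\gamma\|z-z'\|$ for some $\gamma>0$ and all $z,z'\in G$. Then $r\ge\min(\gamma,\rho)$ and*

$$\Theta\le e^2(n+1)^{\rho^2/\gamma^2}.$$

**Proof:** Take $x=0$ and $\rho=1$.

(a) For $s\ge1$ we have $\theta(\tau)\ge e^{\tau/2}$ and $\theta(\tau)\ge N(s)e^{\tau(1-s^2)/2}$. The geometric mean of these bounds, with weights $1-s^{-2}$ and $s^{-2}$, is $N(s)^{1/s^2}$. This gives $\Gamma\le\Theta$.

If $\Gamma<\infty$, put $a=1+\ln\Gamma$. Then

$$\theta(2a)=e^a\int_0^\infty ae^{-au}N(\sqrt u)\,du\le e\Gamma\Big(N(1)+a\int_1^\infty e^{-u}\,du\Big).$$

Both $N(1)$ and $a$ are at most $\Gamma$, which gives the remaining inequalities. For a uniformly discrete set, $N(s)$ grows at most polynomially, so $\Gamma<\infty$.

(b) The bound on $r$ is immediate. Choose $\tau$ with $e^{\tau\gamma^2/2}=n+1$. Then

$$\theta(\tau)\le(n+1)^{1/\gamma^2}\Big(\sum_{i\in\mathbb Z}(n+1)^{-i^2}\Big)^n\le(n+1)^{1/\gamma^2}\Big(1+\frac2n\Big)^n.\qquad■$$

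Part (b) covers rotated grids with unknown, unequal steps of at least $\gamma$, with any nodes removed. It also covers a unit grid whose nodes are each moved by at most $\varepsilon<1/2$, with $\gamma=1-2\varepsilon$.

For $\gamma\mathbb Z^n$ itself, the ball of radius $\gamma\sqrt k$ contains at least $2^k\binom nk$ points. For fixed $k$, Algorithm 2.2 therefore spends only a polylogarithmic number of projections per point listed.

The quantity $\Theta$ counts points outside the ball, and the next theorem shows that this is necessary. Let $\mathcal L_0\ni x$ be closed and discrete. We say that a randomized method *certifies $\mathcal L_0$ with $T$ projections* if both of the following hold.

- On $\mathcal L_0$, it solves (1) within $T$ projections with probability at least $2/3$.
- On each set $\mathcal L_0\cup\{p\}$ with $\|p-x\|=\rho$, it stops with a wrong output with probability at most $1/3$.

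The method may know $\mathcal L_0$. On $\mathcal L_0\cup\{p\}$, the projection agrees with that onto $\mathcal L_0$ unless $p$ is strictly closer.

**Theorem 4.2.** *(a) If a method certifies $\mathcal L_0$ with $T$ projections and keeps its trial points in $B(x,R)$, then*

$$T\ge\frac13\exp\Big(\frac{n\rho^2}{8R^2}\Big).$$

*(b) Let $s_1,\dots,s_M\in[\rho,s]$ and $n\ge\max(3,\ln^2M)$. There are distinct unit vectors $u_1,\dots,u_M\in\mathbb R^n$ with the following property. If $\mathcal L_0$ contains $x$ and all the points $x+s_iu_i$, then any method that certifies it with $T$ projections has*

$$T\ge\frac13\Big(\frac M{30n^3}\Big)^{\rho^2/s^2}.$$

**Proof:** Take $x=0$ and $\rho=1$, and let $p$ be uniform on the unit sphere. Suppose that, for every admissible trial point, the probability that $p$ is strictly closer to it than $\mathcal L_0$ is at most $\eta$.

Run the method on $\mathcal L_0$, independently of $p$. With probability at least $2/3-T\eta$, it outputs $\mathcal L_0\cap B$ and none of its projections would be changed by adding $p$. Almost surely $p\notin\mathcal L_0$, so the same execution is wrong on $\mathcal L_0\cup\{p\}$. Hence $T\ge1/(3\eta)$.

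For a unit vector $v$ and $0\le\xi\le1$, we use the cap estimates

$$\frac1{2n}(1-\xi^2)^{n/2}\le\mathbb P(\langle p,v\rangle\ge\xi)\le e^{-n\xi^2/2}.\tag{9}$$

The upper bound is standard [4, Lemma 2.2]. We need the lower bound only for $n\ge3$. In that case the density of $\langle p,v\rangle$ at $u\in[0,1]$ is at least $\frac12u(1-u^2)^{(n-3)/2}$, and integration gives the bound.

(a) If $p$ is closer to $y$ than the origin is, then $\langle p,y\rangle>1/2$. By (9), we may take $\eta=e^{-n/(8R^2)}$.

(b) We may assume $M>30n^3$, since otherwise $\eta=1$ suffices. Put $g=\ln(M/(4n^3))>2$, and define $\xi_0\in(0,1)$ by $(1-\xi_0^2)^{n/2}=e^{-g}$. Since $g^2\le n$,

$$\frac{n\xi_0^2}2=\frac n2\big(1-e^{-2g/n}\big)\ge g-\frac{g^2}n\ge g-1.$$

Choose the $u_i$ independently and uniformly. By (9), a fixed unit vector has inner product below $\xi_0$ with all of them with probability at most $e^{-2n^2}$. The sphere has a $1/n$-net with at most $(3n)^n<e^{2n^2}$ elements. We can therefore fix distinct $u_i$ such that every unit vector has inner product at least $\xi=\xi_0-1/n$ with one of them. Note that $\xi>0$ and $n\xi^2/2\ge g-2$.

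Given $y$, choose $i$ with $\langle u_i,y\rangle\ge\xi\|y\|$. If $p$ is strictly closer to $y$ than both $0$ and $s_iu_i$, then

$$2\langle p,y\rangle-1>0\qquad\text{and}\qquad2\langle p,y\rangle-1>2s_i\xi\|y\|-s_i^2.$$

Averaging these with weights $1-s_i^{-2}$ and $s_i^{-2}$ gives $\langle p,y\rangle>\xi\|y\|/s$. By (9), this has probability at most

$$e^{-(g-2)/s^2}\le(30n^3/M)^{1/s^2}.\qquad■$$

To compare this with Theorem 3.1, take $x=0$, $\rho=1$, all $s_i=3$, $M$ large and $n=\lceil\ln^2M\rceil$. Let

$$\mathcal L_0=a\mathbb Z^n\cup\{3u_1,\dots,3u_M\},$$

with $a$ sufficiently large. The sets $\mathcal L_0$ and $\mathcal L_0\cup\{p\}$ satisfy all the requirements that [15] places on $\mathcal L$. They have $r=1$ and at most two points in the ball.

Proposition 4.1(a) and the choice $e^{9\tau/2}=M$ show that $M^{1/9}\le\Theta\le4M^{1/9}$ for all these sets. Theorem 4.2(b) then gives

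$$T\ge c\,\frac{\Theta}{(\ln\Theta)^{2/3}}$$

for an absolute constant $c>0$. The dependence on $\Theta$ in Theorem 3.1 is thus optimal in the worst case, up to logarithmic factors.

## 5. Discussion and open issues

Corollary 3.6 answers the first two questions of [15] for orthogonal projections onto uniformly discrete sets, with a prescribed probability of error. The branching rule uses the distance between a trial point and its projection, information that [15] mentions as unexploited. Direct search for variables of *known* granularity is developed in [2].

The closest earlier work concerns nearest-neighbor queries on finite sets.

- Planar reconstruction and range retrieval are studied in [7] and [3].
- Har-Peled, Kumar, Mount and Raichel [11] compute approximate clusterings from such queries.
- Prabhu and Woodruff [13] recover $k$ points of the unit sphere in $\mathbb R^n$ with $O(k^{\lfloor n/2\rfloor})$ queries.
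- Black and So [5] give reconstruction bounds in terms of kissing numbers, which are exponential in the dimension. The recent preprint [16] addresses quasipolynomial reconstruction.

In problem (1), most of the set must remain undiscovered, although its points attract the trial points. We know of no earlier dimension-free bound for this problem. For a known lattice, discrete Gaussian sampling reduces to closest vector computations [14], but that reduction calls the oracle on other lattices, which A2 does not allow.

Several of our tools are borrowed. Branching according to importance weights, and identities such as Lemma 3.2, are standard for particle methods [1, 6]. The process $tp+W_t$ is that of stochastic localization [8, 9]. Passing from coarse to fine Gaussian scales to reach every component of a mixture appears in [10]. The ingredients specific to this paper are the evaluation of the weighted envelope $\psi$ by a single projection, and the scaling inequality (4), which turns a limit on the population into a valid stopping test.

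We have not optimized the constants, and the parameters of Algorithm 2.1 are not meant for computation. The following questions remain.

- How far can the factor $\lambda^9$ be reduced, and can the dependence on $r$ be removed?
- The lower bound involves the powers that define $\Gamma$, while $\Gamma\le\Theta\le6\Gamma^2$. What is the exact worst-case exponent for a prescribed counting function $N$ when the ball contains many points?
- Is a deterministic cost polynomial in $\Theta$, $n$ and $\ln(\rho/r)$ possible?
- What can be achieved if the projection is taken in an unknown norm, or if only $f(P(y))$ is observed?

## References

[1] D. Aldous and U. Vazirani, *"Go with the winners" algorithms*, Proc. 35th IEEE FOCS, 1994, pp. 492–501.

[2] C. Audet, S. Le Digabel, and C. Tribes, *The mesh adaptive direct search algorithm for granular and discrete variables*, SIAM J. Optim., 29 (2019), pp. 1164–1189.

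[3] W. D. Bae, S. Alkobaisi, S. H. Kim, S. Narayanappa, and C. Shahabi, *Web data retrieval: solving spatial range queries using k-nearest neighbor searches*, GeoInformatica, 13 (2009).

[4] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

[5] H. Black and G. So, *Learning nearest-neighbor maps from adaptive queries*, arXiv:2608.07352, 2026.

[6] P. Del Moral, *Feynman–Kac Formulae*, Springer, New York, 2004.

[7] M. T. Dickerson, D. Eppstein, and M. T. Goodrich, *Cloning Voronoi diagrams via retroactive data structures*, Proc. ESA 2010, LNCS 6346, pp. 362–373.

[8] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory, 68 (2022).

[9] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013), pp. 532–569.

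[10] R. Ge, H. Lee, and A. Risteski, *Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition*, arXiv:1812.00793, 2018.

[11] S. Har-Peled, N. Kumar, D. M. Mount, and B. Raichel, *Space exploration via proximity search*, arXiv:1412.1398, 2014.

[12] J. E. Mazo and A. M. Odlyzko, *Lattice points in high-dimensional spheres*, Monatsh. Math., 110 (1990), pp. 47–61.

[13] M. Prabhu and D. Woodruff, *Learning multiple secrets in Mastermind*, arXiv:2409.06453, 2024.

[14] N. Stephens-Davidowitz, *Discrete Gaussian sampling reduces to CVP and SVP*, Proc. ACM-SIAM SODA, 2016.

[15] L. N. Vicente, *Implicitly and densely discrete black-box optimization problems*, Preprint 08–48, Department of Mathematics, University of Coimbra, 2008.

[16] *Quasipolynomial set reconstruction from nearest-neighbor queries*, arXiv:2612.13902, 2026.
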